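# A Shorter Analysis of Greedy Solutions for Multidimensional Resource Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of selecting resources with nonnegative $d$-dimensional costs so as to minimize the $p$-norm of their total cost. The general approximation theorem of Bilò, Caragiannis, Fanelli, Flammini and Monaco (ICALP 2017) concerns algorithms whose outputs have an exchange property called $\beta$-PAID. It states that such an algorithm has ratio $O(\beta\min\{p,\log d\})$, provided it is run with the exponent capped at about $\ln d$. We prove this theorem with one telescoping sum, by appending the comparison solution to the greedy one as an extra step. The guarantee for the greedy algorithm on matroids then follows directly from the matroid axioms. The other three applications in that paper are false as stated. This was known for shortest paths, and we extend the counterexample to its Steiner tree and arborescence algorithms.

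**Keywords and phrases** vector costs, greedy algorithms, $p$-norms, matroids

## 1 Introduction

Suppose that $d$ people each assign their own costs to the edges of a graph, and one spanning tree has to be built for all of them. Every tree then has a vector of $d$ costs, and we may look for the tree whose vector has the smallest $p$-norm. Replacing spanning trees by an arbitrary family of feasible sets gives the *minimum multidimensional resource selection* (MMRS) problem of Bilò et al. [2].

Their main theorem [2, Theorem 10] applies to solutions built in steps. Each step must be no worse than adding some piece of an optimal solution, and no resource may lie in more than $\beta$ pieces. This is the $\beta$-PAID property. Throughout, put

$$q=\min\{p,\ \max\{1,\ln d\}\}.$$

We prove the following.

- **The general theorem.** A solution that is $\beta$-PAID for the exponent $q$ is a $2e\beta q$-approximation for the exponent $p$. This is the full statement of [2, Theorem 10], whose proof also runs the algorithm with the exponent $\ln d$ when $p$ is large.
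- **Matroids.** The greedy algorithm with exponent $q$ finds a $2eq$-approximate basis. This is [2, Theorem 12].
- **Paths, Steiner trees and arborescences.** The three graph algorithms of [2] have ratio $\Omega(n^{1-1/p})$ on some instances with $n$ nodes and $d\le n$. So Theorems 14, 17 and 19 of [2] are false. The case of paths is due to Makarychev, Ovsiankin and Tani [9].

The simplification comes from changing the quantity to be bounded. Let $x$ be the cost vector of the solution, and let $y$ be the total cost vector of the pieces. We bound the norm of the larger vector $x+y$. This vector is the end of the same process continued for one more step, and it dominates every vector in the analysis. Its norm therefore appears on both sides of the estimate and cancels.

**Related work.** The analytic core of the theorem is the $O(p)$ bound for greedy online load balancing, due to Awerbuch et al. [1] and sharpened by Caragiannis [4]. The shortest proof that we know is by Kesselheim, Molinaro and Singla [7, Theorem 1.2]. It telescopes along the greedy solution, applies supermodularity, and telescopes again along the optimum, reaching

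$$2\|x\|_p^p\le\|x+y\|_p^p .$$

It then takes roots, applies Minkowski's inequality, solves for $\|x\|_p$, and estimates $2^{1/p}-1$. The proof in [2] and the recent analysis of Li, Li and Nagarajan [8] pass through the same inequality.

Our proof has no second summation and leaves no inequality to solve or constant to estimate. The ratio $2p$ is read off directly. The proof in [7] is already short, covers more norms, and gives the better constant $1/\ln 2$ in place of $2$. The constant does not affect the theorem, and Remark 5 shows how to recover it.

Our tools are old. A derivative bound followed by Hölder's inequality is the method of [1]. Applied to $x$ alone, it gives $\|x\|_p^p\le p\|x+y\|_p^{p-1}\|y\|_p$, which still has to be solved. Cancelling a power of the norm after Hölder's inequality is familiar from the proofs of Hardy's and Doob's inequalities. What we add is the extra step that makes this cancellation possible, which we have not seen in this setting.

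For matroids, [2] invokes the theorem that the exchange graph of two bases has a perfect matching. We replace it by a backward labelling that is standard in submodular maximization (see, e.g., [3]).

For directed paths, Carlson, Makarychev and Mosenzon [5] show that for each integer $p\ge2$ no polynomial-time algorithm has a constant ratio unless P = NP. Polylogarithmic ratios are achievable in quasi-polynomial time [6, 9].

**Roadmap.** Section 2 collects the inequalities that we need. Section 3 proves the general theorem, and Section 4 applies it to matroids. Section 5, which is independent of these proofs, gives the counterexamples.

## 2 Mathematical Background

Write $[k]=\{1,\dots,k\}$. All vectors lie in $\mathbb R^d_{\ge0}$. Inequalities between vectors and powers of vectors are taken coordinatewise, with $0^0=1$. The norm $\|v\|_r$ is nondecreasing in $v$ and nonincreasing in $r\in[1,\infty]$, and it satisfies $\|v\|_r\le d^{1/r}\|v\|_\infty$.

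We use two textbook facts. Both follow from the tangent-line inequality for the convex function $t^r$:

$$b^r-a^r\le r\,b^{r-1}(b-a)\qquad(a,b\ge0,\ 1\le r<\infty).\tag{1}$$

**Property 1.** *Let $1\le r<\infty$ and $z\neq0$.*

*(a) If $u+v\le z$, then $\|u+v\|_r^r-\|u\|_r^r\le r\langle z^{r-1},v\rangle$.*

*(b) (Hölder) For every $v$, we have $\langle z^{r-1},v\rangle\le\|z\|_r^{r-1}\|v\|_r$.*

*Proof.* For (a), sum (1) over the coordinates $j$, with $a=u_j$ and $b=u_j+v_j\le z_j$. For (b), assume $v\ne0$ and scale so that $\|z\|_r=\|v\|_r=1$. Summing (1) with $a=v_j$ and $b=z_j$ gives $0\le r(1-\langle z^{r-1},v\rangle)$. ∎

A *matroid* is a nonempty family of subsets of a finite set, called *independent*, that is closed under taking subsets and satisfies the *exchange axiom*: if $X$ and $Y$ are independent and $|X|>|Y|$, then $Y\cup\{a\}$ is independent for some $a\in X\setminus Y$. The maximal independent sets are the *bases*. By the axiom, they all have the same size.

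## 3 Problem Statement and the PAID Property

An MMRS instance consists of a finite set $R$ of resources, a cost vector $c_a\in\mathbb R^d_{\ge0}$ for each $a\in R$, a nonempty family $\mathcal F\subseteq2^R$ of feasible solutions, and an exponent $p\in[1,\infty]$. The *load* of $S\subseteq R$ is $\ell(S)=\sum_{a\in S}c_a$. For any exponent $r$, put

$$\mathrm{OPT}_r=\min_{S\in\mathcal F}\|\ell(S)\|_r .$$

The aim is to find a feasible solution whose load has $p$-norm close to $\mathrm{OPT}_p$.

**Definition 2** ([2]). A feasible solution $S$ is *$\beta$-PAID for the exponent $r$* if there are a feasible solution $S^*$ attaining $\mathrm{OPT}_r$, sets $S_1,\dots,S_k$ with union $S$, and sets $S_1^*,\dots,S_k^*\subseteq S^*$, such that no resource lies in more than $\beta$ of the sets $S_i^*$ and

$$\|\ell(S_{\le i})\|_r\le\|\ell(S_{\le i-1})+\ell(S_i^*)\|_r\qquad\text{for all }i\in[k].$$

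Here $S_{\le i}=S_1\cup\dots\cup S_i$ and $S_{\le0}=\emptyset$.

The next lemma contains the whole analysis.

**Lemma 3.** *Let $1\le r<\infty$. Suppose that $0=x_0\le x_1\le\dots\le x_k$ and $y_1,\dots,y_k\ge0$ satisfy*

$$\|x_i\|_r\le\|x_{i-1}+y_i\|_r\tag{2}$$

*for all $i\in[k]$. Then $\|x_k\|_r\le2r\|y\|_r$, where $y=y_1+\dots+y_k$.*

*Proof.* Let $z=x_k+y$, which we may assume is nonzero. Add one more step, with $x_{k+1}=z$ and $y_{k+1}=y$. For every $i\in[k+1]$, inequality (2) holds and $x_{i-1}+y_i\le z$. Hence

$$\|z\|_r^r=\sum_{i=1}^{k+1}\big(\|x_i\|_r^r-\|x_{i-1}\|_r^r\big)\le\sum_{i=1}^{k+1}r\langle z^{r-1},y_i\rangle=2r\langle z^{r-1},y\rangle\le2r\|z\|_r^{r-1}\|y\|_r .$$

The first inequality is (2) followed by Property 1(a), and the second is Property 1(b). Thus $\|x_k\|_r\le\|z\|_r\le2r\|y\|_r$. ∎

Recall that $q=\min\{p,\max\{1,\ln d\}\}$.

**Theorem 4.** *If $S$ is $\beta$-PAID for the exponent $q$, then*

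$$\|\ell(S)\|_p\le2e\beta q\cdot\mathrm{OPT}_p .$$

*Consequently, an algorithm that always returns a $\beta$-PAID solution for the exponent it is given has ratio $O(\beta\min\{p,\log d\})$ when run with the exponent $q$. (For $d=1$, read $\log d$ as $1$.)*

*Proof.* Apply Lemma 3 with $r=q$, $x_i=\ell(S_{\le i})$ and $y_i=\ell(S_i^*)$. Since $\sum_i y_i\le\beta\,\ell(S^*)$, we get $\|\ell(S)\|_q\le2\beta q\,\mathrm{OPT}_q$. If $q=p$, we are done. Otherwise $\ln d\le q<p$, so $d^{1/q}\le e$. For a solution $T$ attaining $\mathrm{OPT}_p$,

$$\|\ell(S)\|_p\le\|\ell(S)\|_q\le2\beta q\|\ell(T)\|_q\le2e\beta q\|\ell(T)\|_\infty\le2e\beta q\,\mathrm{OPT}_p .\qquad∎$$

**Remark 5.** The theorem does not need the sharper constant of [2, Lemma 8], but averaging the gradient recovers it. In Lemma 3, put $w=r\int_0^1(x_k+ty)^{r-1}\,dt$. For $u\le x_k$ and $v\le y$,

$$\|u+v\|_r^r-\|u\|_r^r=r\int_0^1\langle(u+tv)^{r-1},v\rangle\,dt\le\langle w,v\rangle,$$

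with equality when $u=x_k$ and $v=y$. Summing over the $k$ original steps gives $\|x_k\|_r^r\le\langle w,y\rangle=\|z\|_r^r-\|x_k\|_r^r$. This is the inequality used in [2, 7, 8], and their ending applies. Minkowski's inequality gives $(2^{1/r}-1)\|x_k\|_r\le\|y\|_r$. Since $2^{1/r}-1\ge(\ln2)/r$, we obtain $\|x_k\|_r\le(r/\ln2)\|y\|_r$.

## 4 MMRS on Matroids

Let $\mathcal F$ be the set of bases of a matroid on $R$.

**Algorithm 1** (greedy with exponent $r$, from [2]). Start with $S=\emptyset$. While $S$ is not a basis, add an element $a\notin S$ that keeps $S$ independent and, subject to this, minimizes $\|\ell(S)+c_a\|_r$.

**Lemma 6.** *For every $r\in[1,\infty]$, the output of Algorithm 1 is $1$-PAID for the exponent $r$.*

*Proof.* Let $S_1,\dots,S_k$ be the singletons added by the algorithm, in order, and let $S^*$ be a basis attaining $\mathrm{OPT}_r$. We label the elements of $S^*$ backwards, as $a_k,\dots,a_1$.

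When $a_i$ is to be chosen, the unlabelled elements form an independent set of size $i$, while $|S_{\le i-1}|=i-1$. By the exchange axiom, some unlabelled element lies outside $S_{\le i-1}$ and extends it to an independent set. Call it $a_i$ and put $S_i^*=\{a_i\}$. The algorithm could have chosen $a_i$ at step $i$, which gives the inequality in Definition 2. ∎

Together with Theorem 4, this yields the guarantee for matroids.

**Theorem 7.** *Algorithm 1 with exponent $q$ approximates MMRS on matroids within the factor $2eq=O(\min\{p,\log d\})$.*

The cap on the exponent cannot be dropped from Theorems 4 and 7. Take $d$ resources whose costs are the unit vectors and $d$ resources of cost $(\frac12,\dots,\frac12)$, and let every set of $d$ resources be a basis. With exponent $\infty$, Algorithm 1 selects all the resources of the second kind. It pays $d/2$, whereas $\mathrm{OPT}_\infty\le1$.

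## 5 Lower Bounds for the Three Graph Algorithms

We finish by showing why the remaining applications in [2] cannot be proved. The resources are now the edges of a graph.

The path algorithm [2, Algorithm 2], which we call $D$, imitates Dijkstra's. It stores at each reached node one path from the source, labelled by the norm of its load. It repeatedly processes an unprocessed node $v$ of smallest label. For every edge $(v,u)$, it offers $u$ the path of $v$ extended by that edge. The offer is accepted if it strictly lowers the label of $u$. The algorithm also allows an initial load, which is zero in all the calls below.

The other two algorithms call $D$.

- With two terminals, the Steiner tree algorithm [2, Algorithm 3] runs $D$ from each terminal to the other and keeps the better path.
- The arborescence algorithm [2, Algorithm 4] works in rounds, starting from singleton components. Each component not containing the root has a representative, from which all its nodes are reachable along selected edges. For each representative, the algorithm runs $D$ to it from every node outside its component, and selects the path that minimizes the norm of the total selected load. Once one component remains, redundant edges are pruned.

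We use a variant of the construction in [9, Appendix B]. Let $d=m\ge2$, and let $\mathbf e_1,\dots,\mathbf e_m$ be the unit vectors. The graph $H$ has nodes $v_0,\dots,v_m$ and two kinds of edges:

- *spokes* $(v_0,v_i)$ of cost $\frac i2\mathbf e_i$, for $i\in[m]$;
- *chain edges* $(v_i,v_{i+1})$ of cost $\mathbf e_i$, for $i\in[m-1]$.

The path $v_0,v_1,\dots,v_m$ has $p$-norm at most $\frac32m^{1/p}$. The last spoke $(v_0,v_m)$ has norm $m/2$ for every exponent.

**Lemma 8.** *Let a directed or undirected graph contain $H$, with no other edge leaving $v_0,\dots,v_{m-1}$, and with every node reachable from $v_0$. Run $D$ from $v_0$ with any exponent. Then the path returned for $v_m$, or for any node outside $H$, contains the last spoke.*

*Proof.* We claim that, once $v_0$ has been processed, every $v_i$ with $i\ge1$ stores its spoke, and every path stored outside $H$ contains the last spoke. This holds initially, so consider a later offer.

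An offer from $v_i$ to $v_{i+1}$ has norm $i/2+1>(i+1)/2$ and is rejected. An offer from $v_i$ to some $v_j$ with $j<i$ has norm at least $i/2$ and is also rejected. Every other offer comes from $v_m$ or from outside $H$, so it contains the last spoke. Its norm is at least $m/2$, and no node of $H$ accepts it. The claim is therefore preserved. ∎

**Theorem 9.** *Let $p\in[1,\infty]$ and $m\ge2$. Each of the three algorithms has an instance with $d=m$ and at most $2m+1$ nodes on which its ratio for the $p$-norm is at least $m^{1-1/p}/6$, whichever exponent it is run with.*

*Proof.* For paths, apply Lemma 8 to the directed graph $H$, with source $v_0$ and destination $v_m$.

For Steiner trees, glue two undirected copies of $H$ at $v_m$, and take the two copies of $v_0$ as terminals. By Lemma 8, both runs of $D$ return a path of norm at least $m/2$. The path along the two chains has norm at most $3m^{1/p}$.

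For arborescences, take the directed graph $H$ with root $v_0$. Add a node $u$ and the zero-cost edges $(v_m,u)$, $(u,v_m)$, and $(v_m,v_i)$ for $i\in[m-1]$. Every node other than the root has exactly one incoming zero-cost edge. The first round therefore selects only zero-cost paths, and their union consists of all the zero-cost edges.

Two components remain: $\{v_0\}$ and the rest, whose representative is $v_m$ or $u$. The second round runs $D$ from $v_0$ and, by Lemma 8, selects the last spoke. This is the only selected edge at $v_0$, so it survives pruning, and the output has norm at least $m/2$. On the other hand, the path $v_0,v_1,\dots,v_m,u$ is a spanning arborescence of norm at most $\frac32m^{1/p}$. ∎

For $p=2$, all three ratios are $\Omega(\sqrt n)$. Theorems 14, 17 and 19 of [2] assert $O(1)$, $O(1)$ and $O(\log n)$, respectively. The error is in the proof of [2, Lemma 13], which assumes that a label is no worse than any extension of an earlier stored path. An extension by several edges may be discarded at an intermediate node. The general theorem and its application to matroids do not depend on that lemma.
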